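# Max-Min Fairness Linear Transceiver Design Beyond the Alignment Limit in Rayleigh Fading: Optimal SINR and a Barrier for Stable Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study max-min fair linear transceivers for a $K$-user multi-input multi-output (MIMO) interference channel with one stream per user, $N$ transmit and $M$ receive antennas, and i.i.d. Rayleigh fading. Interference alignment serves at most $M+N-1$ users, and we ask what happens with $q\ge1$ more. Suppose that $M/N$ is bounded above and below and that $q/K$ is at most a small constant. We give a closed-form expression that, at any signal to noise ratio (SNR) and with probability tending to one, is within a constant factor of the globally optimal minimum signal to interference plus noise ratio (SINR). The optimum remains of the order of the interference-free bound until that bound is exponentially large in $K/q$. If $q/K$ is also bounded away from zero, then stable algorithms, a class containing normalized polynomials of degree $o(K^2)$, attain at most the square root of the interference-free bound times $O((K/q)^3)$. Finally, for any fixed network size and almost every channel, we find the exact high-SNR exponent of the optimum. The optimum is unbounded in the SNR if and only if $q(q+1)\le2(M-1)(N-1)$.

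**Index Terms**

Average-case complexity, beamforming, interference alignment, max-min fairness, MIMO interference channel.

## I. Introduction

Joint transmit and receive beamforming allows many multi-antenna links to share one channel. When all links must be served, the natural objective is the smallest SINR. Liu, Dai, and Luo [1] proved that maximizing it is strongly NP-hard and gave two cyclic coordinate ascent algorithms that converge to stationary points. Hardness persists with two antennas per node [2], [3], and further local methods have been developed [4].

These results do not say how large the global optimum is, or whether it is hard to approach on typical channels. The reductions use specially constructed matrices. The Rayleigh fading experiments in [1] are compared with an upper bound that ignores interference altogether.

Interference alignment gives a partial answer. For generic channels and single streams, all interference can be canceled exactly when $K\le M+N-1$ [5], [6]. González, Beltrán, and Santamaría [7] counted the solutions at this limit, and [8], [9] give approximate analyses of the rates obtained by choosing among them. Beyond the limit, one can align only some links [10] or resort to time sharing [11]. For receiver-only processing, the analysis of Tse and Hanly [12] gives a limiting signal to interference ratio of $M/(K-M)$. To our knowledge, the order of the jointly optimal SINR just beyond the alignment limit was not known.

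This paper makes three contributions, all for symmetric single-stream networks without time sharing. Write $q=K-(M+N-1)$ and let $\rho$ be the SNR.

First, for Rayleigh fading with a bounded antenna ratio and $1\le q\le\delta_0K$, where $\delta_0$ is a small constant, we prove that with high probability the optimal minimum SINR is within a constant factor of

$$\Gamma=\rho\min\left\{K,\ q\ln\left(1+\frac1q\sqrt{\frac{KQ^{1/q}}{\rho}}\right)\right\},\qquad Q=\frac{(M+N-2)^{M+N-2}}{K(M-1)^{M-1}(N-1)^{N-1}}.\tag{1}$$

This determines the max-min rate to within a number of bits that does not depend on $K$, $q$, or $\rho$. The existence proof is not constructive.

Second, when $q/K$ is also bounded away from zero, we prove that stable algorithms cannot exceed $3(K/q)^3\sqrt{\rho K}$ with nonvanishing probability. At suitable SNRs and small $q/K$, they therefore lose nearly half of the optimal rate or more. This is a bound for a class of algorithms, and it does not cover every polynomial time algorithm.

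Third, for any fixed $K,M,N$ and almost every channel, we show that the optimum is either bounded or grows as $\rho^{1/L}$ for a combinatorially defined integer $L$. Growth persists up to about $M+N+\sqrt{2MN}$ users.

Several ideas come from earlier work. Lemma 3.2 extends the averaged determinant of [7] to weighted and overdetermined systems, and we combine it with the Kac–Rice method [13]. Exponentially small residuals were obtained by a second moment argument for number partitioning in [14]. Our removal of the excess variance is in the spirit of [15]. The barrier uses the overlap gap method [16], the sequential selection of [17], and the Markov chain inequality of [18]. Montanari and Subag [19], [20] proved related barriers for Lipschitz algorithms solving rotationally invariant random equations on one real sphere, a model that does not include the present one.

*Notation:* We write $\dagger$ for the Hermitian transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Outside Section V, $c$ and $C$ are positive constants that depend only on the antenna ratio bound $\kappa$ and may change from line to line. There we take $K$ large, and "with high probability" means with probability tending to one as $K\to\infty$.

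## II. Problem Formulation

The channel from transmitter $j$ to receiver $k$ is $\mathbf H_{kj}\in\mathbb C^{M\times N}$. All entries of $\mathbf H=(\mathbf H_{kj})$ are independent $\mathcal{CN}(0,1)$. User $k$ has unit-norm beamformers $\mathbf u_k,\mathbf v_k$ and power $p_k\in[0,1]$. The noise power is $1/\rho$. With

$$r_{kj}=\mathbf u_k^\dagger\mathbf H_{kj}\mathbf v_j,\qquad G_k=|r_{kk}|^2,$$

the design problem of [1] is

$$\mathrm{SINR}^*=\max_{\mathbf u,\mathbf v,\mathbf p}\ \min_k\ \frac{p_kG_k}{1/\rho+\sum_{j\ne k}p_j|r_{kj}|^2}.\tag{2}$$

Set

$$m=M-1,\quad n=N-1,\quad d=K(m+n),\quad \delta=q/K,\quad \theta=\frac m{m+n},$$

and let $h=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$. There are $d+Kq$ cross links, and $KQ=e^{(m+n)h}$. If $1/\kappa\le M/N\le\kappa$ and $\delta\le1/2$, then $e^{cK}\le Q\le2^K$. We abbreviate (1) as

$$\Gamma=\rho g^*,\qquad g^*=\min\{K,\,q\ln(1+y)\},\qquad y=q^{-1}\sqrt{KQ^{1/q}/\rho}.$$

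Suppose that a design gives every user SINR at least $\gamma>0$. Then $p_j\ge\gamma/(\rho G_j)$ and $\sum_{j\ne k}p_j|r_{kj}|^2\le G_k/\gamma$. Eliminating the powers gives

$$G_k\ge\frac\gamma\rho,\qquad \sum_{k\ne j}\frac{|r_{kj}|^2}{G_kG_j}\le\frac{K\rho}{\gamma^2}.\tag{3}$$

For $q\ge1$, the standard Gaussian norm bound shows that, with probability at least $1-e^{-cK}$,

$$\|\mathbf H_{kk}\|^2\le3K\quad\text{for all }k.\tag{4}$$

Thus the interference-free bound is at most $3\rho K$.

Up to phases, the beamformers form a point $x$ of $\mathcal X=(\mathbb{CP}^m\times\mathbb{CP}^n)^K$, whose volume is $\pi^d/(m!\,n!)^K$. Completing each beamformer to an orthonormal basis gives coordinates $\mathbf z=(\boldsymbol\xi_k,\boldsymbol\zeta_k)_k\in\mathbb C^d$ centered at $x$, in which

$$r_{kj}(\mathbf z)=\frac{r_{kj}+\mathbf a_{kj}^T\boldsymbol\xi_k+\mathbf b_{kj}^T\boldsymbol\zeta_j+\boldsymbol\xi_k^T\mathbf C_{kj}\boldsymbol\zeta_j}{\sqrt{(1+\|\boldsymbol\xi_k\|^2)(1+\|\boldsymbol\zeta_j\|^2)}}.\tag{5}$$

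For fixed $x$, all coefficients in the numerators are independent $\mathcal{CN}(0,1)$. Let $\mathbf r=(r_{kj})_{k\ne j}$, so that $\|\mathbf r\|^2$ is the total leakage. Define the matrix $\mathbf J$ by $(\mathbf{Jz})_{kj}=\mathbf a_{kj}^T\boldsymbol\xi_k+\mathbf b_{kj}^T\boldsymbol\zeta_j$ for $k\ne j$.

## III. Optimal SINR Beyond the Alignment Limit

**Theorem 3.1:** For each $\kappa\ge1$ there are constants $\delta_0,c,C>0$ with the following property. If $1/\kappa\le M/N\le\kappa$ and $1\le q\le\delta_0K$, then

$$\mathbb P\left(c\,\Gamma\le\mathrm{SINR}^*\le C\,\Gamma\right)\to1\qquad(K\to\infty),$$

uniformly in such $M,N$ and in $\rho>0$.

As an example, take $M=N$ and $K=2M$, which is one user too many for alignment. The optimum has order

$$\rho\min\{K,\ \ln(1+2^{K/2}/\sqrt\rho)\}.$$

It has the interference-free order $\rho K$ for $\rho\le2^{0.99K}$, and order $2^{K/2}\sqrt\rho$ for $\rho\ge2^K$. Thus the infeasibility of alignment costs only a bounded number of bits per user until the rate is close to $K$ bits.

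### A. Upper Bound

We need a determinant estimate, which is proved in Appendix A.

**Lemma 3.2:** Let $\mathbf W=\mathrm{diag}(w_{kj})_{k\ne j}\succ\mathbf 0$. Let $\mathbf D$ be diagonal, with value $D_k\ge0$ on the $m+n$ coordinates of user $k$. For every $s>0$,

$$\frac{\mathbb E\det(\mathbf J^\dagger\mathbf{WJ}+\mathbf D)}{(m!\,n!)^K\det\mathbf W}\le(CQ)^Ks^{Kq}\exp\Big(\frac2s\sum_{k\ne j}\frac1{w_{kj}}+2s\sum_kD_k\Big).$$

The next lemma limits how much direct gain can coexist with small leakage.

**Lemma 3.3:** For fixed positive weights, let $\mathcal E(x)=\sum_{k\ne j}w_{kj}|r_{kj}|^2-\frac12\sum_kG_k$. For $0<s\le1/8$,

$$\mathbb E\,e^{-\min\mathcal E}\le(CQ)^Ks^{Kq}\exp\Big(\frac2s\sum_{k\ne j}\frac1{w_{kj}}\Big).$$

*Proof:* Put $D_k=G_k$ and $\mathbf X=\mathbf J^\dagger\mathbf{WJ}$. Expanding (5) gives

$$\mathcal E(\mathbf z)=\mathcal E(\mathbf 0)+2\,\mathrm{Re}(\mathbf g^\dagger\mathbf z)+\mathbf z^\dagger\mathbf{Az}+\mathrm{Re}(\mathbf z^T\mathbf{Bz})+O(\|\mathbf z\|^3),$$

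where

$$\mathbf g=\mathbf J^\dagger\mathbf{Wr}-\tfrac12\big(r_{kk}\bar{\mathbf a}_{kk},\,r_{kk}\bar{\mathbf b}_{kk}\big)_k,\qquad \mathbf A\preceq\mathbf X+\mathbf D/2.$$

We first check that all critical points are almost surely nondegenerate. Fix $x$ and the full $K\times K$ array $(r_{kj})$. The block of $\mathbf g$ for receiver $k$ is a surjective real-linear function of $(\mathbf a_{kj})_j$ unless row $k$ of the array vanishes. The same holds for transmitters and columns.

If exactly $i$ rows and $i'$ columns vanish, with $i+i'>0$, then criticality at $x$ imposes at least $K\max(i,i')+d-mi-ni'>d$ complex conditions on $\mathbf H$. Since $\mathcal X$ has complex dimension $d$, almost no channel has such a critical point. At all other critical points $\mathbf g$ is a submersion in $\mathbf H$, and Sard's theorem gives nondegeneracy.

Where the Hessian is positive definite, Fischer's inequality bounds the real Jacobian of $\mathbf g$ by

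$$\det\begin{pmatrix}\mathbf A&\bar{\mathbf B}\\\mathbf B&\bar{\mathbf A}\end{pmatrix}\le(\det\mathbf A)^2\le\det(\mathbf X+\mathbf D/2)^2.$$

Let $\iota_\epsilon$ be the uniform probability density on the $\epsilon$-ball of $\mathbb C^d$. A change of variables near a global minimizer gives

$$e^{-\min\mathcal E}\le\liminf_{\epsilon\to0}\int_{\mathcal X}\iota_\epsilon(\mathbf g)\det(\mathbf X+\mathbf D/2)^2e^{-\mathcal E}\,d\mathrm{vol}.$$

Fix $x$ and condition on $\mathbf J$ and the $r_{kk}$. The density of $\mathbf r$, multiplied by $e^{-\mathbf r^\dagger\mathbf{Wr}}$, is at most $1/\det\mathbf W$ times the $\mathcal{CN}(\mathbf 0,\mathbf W^{-1})$ density. Under the latter law, $\mathbf g$ is $\mathcal{CN}(\mathbf 0,\mathbf X+\mathbf D/4)$, so its density is at most $\pi^{-d}/\det(\mathbf X+\mathbf D/4)$. Diagonalizing $\mathbf D^{-1/2}\mathbf{XD}^{-1/2}$ shows that

$$\det(\mathbf X+\mathbf D/2)^2\le\det(\mathbf X+\mathbf D/4)\det(\mathbf X+\mathbf D).$$

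Fatou's lemma therefore yields

$$\mathbb E\,e^{-\min\mathcal E}\le\frac{\mathbb E\big[e^{\sum_kG_k/2}\det(\mathbf X+\mathbf D)\big]}{(m!\,n!)^K\det\mathbf W}.$$

Apply Lemma 3.2 conditionally on the $G_k$, and use $\mathbb E\,e^{(1/2+2s)G_k}\le4$. ■

*Proof of the upper bound in Theorem 3.1:* Let $A$ be a large constant and put $\gamma=A\rho q\ln(1+y)$. In view of (4), it suffices to show that $\mathrm{SINR}^*<\gamma$ with high probability.

Suppose that (4) holds and some design attains $\gamma$. Put $g_k=\lceil G_k\rceil$ and define $t$ by $\sum_kg_k=Kqt$. By (3) and (4),

$$A\ln(1+y)\le t\le3K/q.\tag{6}$$

For the weights $w_{kj}=q\gamma^2/(\rho g_kg_j)$, inequality (3) gives

$$\min\mathcal E\le Kq(2-t/2).\tag{7}$$

We bound the probability of (7) for each fixed vector $(g_k)$ of positive integers satisfying (6). Take $s=t^2K\rho/\gamma^2$, so that $\sum1/w_{kj}\le Kqs$. Since $y/\ln(1+y)\le1+y\le e^{t/A}$,

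$$s\le A^{-2}t^2e^{2t/A}Q^{-1/q}.$$

Also $Q^{1/q}\ge e^{ct}$ by (6), so $s\le1/8$ for large $A$. By Lemma 3.3 and Markov's inequality, (7) has probability at most

$$\big(CA^{-2}t^2e^{2t/A-t/2}\big)^{Kq}\le(CA^{-2})^{Kq}\,e^{-\sum_kg_k/4}.$$

The sum over all $(g_k)$ is at most $(4CA^{-2})^{Kq}$, which is at most $e^{-K}$ for large $A$. ■

### B. Lower Bound

The matching design has two power levels. A group of $O(q)$ users transmits at low power and compensates with an array gain of order $K$. Only the links from this group to the remaining users are left uncanceled.

**Proposition 3.4:** There are constants $A,\varepsilon>0$ and a positive integer $B$, depending only on $\kappa$, with the following property. Let $q\le g\le\varepsilon K$, let $\mathcal L$ be a fixed set of $Bq$ users, and let $\mathcal S$ be its complement. Put $\mathcal F=\mathcal S\times\mathcal L$ and $\eta=e^{Ag/q}Q^{-1/q}$. With high probability, uniformly in these parameters, there are beamformers such that

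1. $r_{kj}=0$ on every cross link $(k,j)\notin\mathcal F$;
2. $|r_{kj}|^2\le\eta$ on $\mathcal F$;
3. $G_k\ge cg$ for $k\in\mathcal S$, and $G_k\ge cK$ for $k\in\mathcal L$.

The proof is in Appendix C.

*Proof of the lower bound in Theorem 3.1:* Take $\delta_0\le\varepsilon$ and $g=\max\{q,\ \min(\varepsilon,1/A)\,g^*\}$. Use the beamformers of Proposition 3.4, with power $1$ on $\mathcal S$ and power $g^*/K$ on $\mathcal L$.

A user in $\mathcal L$ receives no interference and has SINR at least $c\rho g^*$. A user in $\mathcal S$ has SINR at least

$$\frac{cg}{1/\rho+Bq\eta g^*/K}\ge c\min\Big\{\rho g^*,\ \frac K{\eta g^*}\Big\}.$$

Our choice of $g$ gives

$$\eta\le e^A(1+y)Q^{-1/q}=\frac{e^A(1+y)K}{\rho q^2y^2}.$$

Since $\ln^2(1+y)\le y^2/(1+y)$, we obtain $\rho\eta(g^*)^2\le e^AK$. Both terms in the minimum are therefore at least $c\Gamma$. ■

## IV. Average-Case Complexity Analysis

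We now show that beamformers exceeding a certain SINR must depend very sensitively on the channel. Define a metric on $\mathcal X$ by

$$\mathrm{dist}(x,x')^2=\frac1K\sum_k\big(2-|\mathbf u_k^\dagger\mathbf u_k'|^2-|\mathbf v_k^\dagger\mathbf v_k'|^2\big).$$

An *algorithm* is any measurable rule that, given $\mathbf H$, returns beamformers $\mathcal A(\mathbf H)$ and powers, or declares failure. For $0<\tau\le1$, let $\mathbf H'=\sqrt{1-\tau}\,\mathbf H+\sqrt\tau\,\tilde{\mathbf H}$, where $\tilde{\mathbf H}$ is an independent copy of $\mathbf H$. A randomized algorithm uses the same seed on both inputs.

Call an algorithm *stable* if, for some $\tau=\tau_K$ with $\tau K^2\to\infty$,

$$\mathbb E\big[\mathrm{dist}(\mathcal A(\mathbf H),\mathcal A(\mathbf H'))^2;\ \text{neither run declares failure}\big]\to0.$$

Two examples are the following.

- Any rule with Lipschitz constant $o(1/K)$ from $\|\cdot\|_F$ to dist is stable, because $\mathbb E\|\mathbf H-\mathbf H'\|_F^2\le\tau K^4$.
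- Let $\mathbf P$ be a vector polynomial of degree $D=o(K^2)$ in the real and imaginary parts of $\mathbf H$, with $\mathbb E\|\mathbf P\|^2=O(K)$. Normalize its $2K$ blocks to obtain beamformers, declaring failure if a block has norm below one. This rule is stable, because the Hermite expansion gives $\mathbb E\|\mathbf P(\mathbf H)-\mathbf P(\mathbf H')\|^2=O(D\tau K)$.

The power control is unrestricted in both examples.

**Theorem 4.1:** For each $\kappa\ge1$ there is $\delta_1>0$ with the following property. Let $K\to\infty$ with $1/\kappa\le M/N\le\kappa$, and with $\delta=q/K\le\delta_1$ bounded away from zero. For any $\rho=\rho_K>0$, the probability that a given stable algorithm attains a minimum SINR of at least $3\delta^{-3}\sqrt{\rho K}$ tends to zero.

For comparison, take $\rho K=Q^{1/(2q)}$ and $\delta\le\min(\delta_0,\delta_1)$. Then $g^*\ge cK$, so Theorem 3.1 gives $\mathrm{SINR}^*\ge cQ^{1/(2q)}$. Stable algorithms stay below $3\delta^{-3}Q^{1/(4q)}$. As $\delta$ becomes small, they lose a factor $e^{\Omega(1/\delta)}$ in SINR and obtain at most a fraction $\frac12+O(\delta\ln\frac1\delta)$ of the optimal rate.

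For the proof, let $dx$ be the uniform probability measure on $\mathcal X$. Set $\eta=\delta^5$ and

$$\ell_{\mathbf H}(x)=\prod_{k\ne j}\eta^{-1}e^{-|r_{kj}|^2/\eta}.$$

Call $x$ *good* if $\|\mathbf r\|^2\le\eta Kq$. By (3) and (4), a design attaining the SINR in Theorem 4.1 is good. The following lemma is proved in Appendix D.

**Lemma 4.2:** Under the assumptions of Theorem 4.1, with probability at least $1-e^{-K^2}$, every good $x$ satisfies

$$\int_{\mathrm{dist}(x,x')\le\sqrt\delta}\ell_{\mathbf H}(x')\,dx'\ge Z:=e^{-K^2h-CKq}\delta^{-4Kq}.$$

*Proof of Theorem 4.1:* Fix the seed. Let $\pi_0$ be the probability that the outputs on $\mathbf H$ and $\mathbf H'$ are both good and lie within distance $\sqrt\delta$. We show that

$$\pi_0\le e^{-c\delta\tau K^2}.\tag{8}$$

This suffices. The two runs are conditionally i.i.d. given the seed and a common Gaussian component of the channels. Hence the square of the probability of a good output is at most the probability that both outputs are good. By (8) and stability, the latter tends to zero.

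*Step 1: A path of solutions.* Let $p=\lceil2/\delta\rceil$ and $t_*=\lceil1/\tau\rceil$. Choose a power of two $T\in[pt_*,2pt_*]$. Let $\mathbf H_0,\dots,\mathbf H_T$ be the stationary reversible Markov chain with transition $\mathbf H\to\mathbf H'$.

Its transition operator $\mathcal T$, restricted to the event defining $\pi_0$, is self-adjoint. Thus $\langle1,\mathcal T^{2i}1\rangle=\|\mathcal T^i1\|^2\ge\langle1,\mathcal T^i1\rangle^2$. It follows that this event holds at all $T$ steps with probability at least $\pi_0^T$.

Suppose that it does, and that the conclusion of Lemma 4.2 holds for every $\mathbf H_t$. Independently for each $t$, sample $x_t$ from the $\sqrt\delta$-ball around $\mathcal A(\mathbf H_t)$ with density proportional to $\ell_{\mathbf H_t}$. This density is at most $\ell_{\mathbf H_t}/Z$, and consecutive samples are within distance $3\sqrt\delta$.

*Step 2: Selection of times.* Let $R\ge3$ be a large constant and put $t_0=0$. Given $t_0,\dots,t_{i-1}$, let $a_k$ be the squared norm of the projection of $\mathbf u_k$ onto the span of the $k$-th receive beamformers at those times. Define $b_k$ likewise for $\mathbf v_k$. These spans almost surely have dimension $i$. The function

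$$\sigma_i(x)=\Big(\frac1K\sum_k(2-a_k-b_k)\Big)^{1/2}$$

is 1-Lipschitz and vanishes at $x_{t_{i-1}}$. Let $t_i$ be the first later time with $\sigma_i(x_{t_i})\ge R\sqrt\delta$, or $t_{i-1}+t_*$ if that comes first. Then $\sigma_i(x_{t_i})\le2R\sqrt\delta$, and either

(i) $t_i-t_{i-1}=t_*$, or (ii) $\sigma_i(x_{t_i})\ge R\sqrt\delta$.

Call a tuple with these properties admissible. We have shown that

$$\pi_0^T\le(T+1)e^{-K^2}+Z^{-p-1}\sum_{t_1<\dots<t_p}\int_{\text{admissible}}\mathbb E\prod_{i=0}^p\ell_{\mathbf H_{t_i}}(x_{t_i})\,dx_{t_0}\cdots dx_{t_p}.\tag{9}$$

*Step 3: The cost of one point.* Fix the times and points in (9). Given the earlier residuals, the residuals at time $t_i$ are independent Gaussians. The one on link $(k,j)$ has variance at least $1-a_kb_j$, because the earlier residuals involve only the channel components in the product of the two spans. In case (i), the variance is also at least $1/2$. The conditional mean of $\ell$ is at most the product of the reciprocal variances.

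Put $\alpha_k=-\ln(1-a_k)$ and $\beta_k=-\ln(1-b_k)$. Under $dx_{t_i}$ these variables are independent. Since $1-a_k$ is $\mathrm{Beta}(M-i,i)$, the density of $\alpha_k$ is at most $K^ie^{-(M-i)\alpha_k}$. The analogous bound holds for $\beta_k$.

In case (i), at least half of the users have $1-a_k\le8R^2\delta$. For small $\delta$, this set has measure at most $4^{-K^2}$. Integration over $x_{t_i}$ thus contributes a factor at most $2^{-K^2}\le e^{-K^2h}$.

In case (ii), we use the notation and Lemma B.1 of Appendix B. Either at least $R^2\delta K/4$ of the $\alpha_k$, or that many of the $\beta_k$, are at most $\ln(4/(R^2\delta))$. Part (d) of the lemma gives

$$\bar\omega\le\ln\frac1\delta+C+\frac{9\Phi}{R^2Kq}.$$

Also $\sum_ke^{-\alpha_k}\le4R^2q$, and $(i-1)\sum_k(\alpha_k+\beta_k)\le(Kq-1)\bar\omega$ for large $K$. By (11) and part (b), the factor is at most

$$K^{2pK}\int\exp\big((2Kq-1)\bar\omega-K(K-1)h-c_0\Phi+8R^2Kq\big)\,d\alpha\,d\beta.$$

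Choose $R^2\ge18/c_0$. Since $\int e^{-\bar\omega}d\alpha\,d\beta=e^{O(K\ln K)}$, the factor is at most $e^{-K^2h+CKq}\delta^{-2Kq}$.

The sum of the two factors, divided by $Z$, is at most $(C\delta^2)^{Kq}\le e^{-Kq}$ when $\delta_1$ is small. The initial point contributes at most $1/Z\le e^{K^2}$. Integrating (9) from the last point to the first gives

$$\pi_0^T\le(T+1)e^{-K^2}+T^pe^{K^2-pKq}\le e^{-K^2/2}.$$

Since $T\le C/(\delta\tau)$, this proves (8). ■

## V. High-SNR Behavior of a Fixed Network

In this section $K,M,N$ are arbitrary and fixed, and constants may depend on $\mathbf H$.

Call a set of cross links *cancelable* if its links can be colored red and blue with at most $m$ red links at each receiver and at most $n$ blue links at each transmitter. This is the properness condition of [5]. An ordered partition of the users into tiers is *admissible* if the cross links $(k,j)$ with $\mathrm{tier}(j)\le\mathrm{tier}(k)$ form a cancelable set. Let $L$ be the least number of tiers in an admissible partition, with $L=\infty$ if there is none.

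**Theorem 5.1:** For almost every $\mathbf H$, we have $\mathrm{SINR}^*=\Theta(\rho^{1/L})$ as $\rho\to\infty$, where $1/\infty=0$. For $q\ge1$, the number $L$ is finite if and only if

$$q(q+1)\le2(M-1)(N-1).\tag{10}$$

*Proof:* We recall why, for almost every channel, a link set $E$ can be zero-forced exactly when it is cancelable; cf. [5], [6]. Its equations are bilinear in $(\bar{\mathbf u},\mathbf v)$. By the multihomogeneous Bézout theorem, they have a solution if $\prod_{(k,j)\in E}(X_k+Y_j)$ is nonzero modulo all $X_k^{m+1}$ and $Y_j^{n+1}$. This is exactly cancelability. Otherwise, Hall's theorem gives a subsystem with more equations than variables, which is solvable only on a null set of channels.

Suppose $L<\infty$. Number the tiers $0,\dots,L-1$, zero-force the required links, and give tier $i$ power $\rho^{-i/L}$. The direct gains are almost surely nonzero, since the beamformers depend only on the cross channels. For $\rho\ge1$, every user has SINR at least $c\rho^{1/L}$. If $L=\infty$, fixed generic beamformers give a constant lower bound.

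Conversely, compactness gives $\epsilon>0$ such that, for every $x$, the links with $|r_{kj}|^2<\epsilon$ form a cancelable set. A design attaining $\gamma$ satisfies $|r_{kj}|^2\le Cp_k/(\gamma p_j)$ and $p_k\ge\gamma/(C\rho)$.

Put $\gamma'=\epsilon\gamma/C$, and suppose $\gamma'>1$. Place user $k$ in tier $\lfloor\log_{\gamma'}(1/p_k)\rfloor$. If $\mathrm{tier}(j)\le\mathrm{tier}(k)$, then $p_k/p_j<\gamma'$ and so $|r_{kj}|^2<\epsilon$. The partition is therefore admissible, and $L\le1+\log_{\gamma'}(C\rho/\gamma)$. This gives $\gamma=O(\rho^{1/L})$. If $L=\infty$, it shows that $\gamma'\le1$.

Splitting a tier only removes required links. Hence $L<\infty$ exactly when $\{(k,j):j<k\}$ is cancelable. In Hall's condition, the worst choice of $a$ receivers and $b$ transmitters consists of the last $a$ and the first $b$. For $a+b\ge K-1$, the number of links between them exceeds $ma+nb$ by

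$$\tfrac12\big[a(2K-1-2m-a)+b(2K-1-2n-b)-K(K-1)\big].$$

The integer maximum is attained at $a=K-1-m$, $b=K-1-n$, and equals $q(q+1)/2-mn$. For $a+b<K-1$, the excess is $ab-ma-nb$. If it is positive, then $b>m$, and increasing $a$ leads to a violation with $a+b=K-1$. This proves (10). ■

As an example, consider the network simulated in [1, Fig. 4], with $M=2$, $N=3$, and $K=5$. Alignment is infeasible, but the tiers $\{1,2\}$ and $\{3,4,5\}$ are admissible. Color $(2,1),(3,1),(1,2),(4,2)$ red and the other required links blue. Thus $\mathrm{SINR}^*=\Theta(\sqrt\rho)$. With a sixth user, (10) fails and the optimum saturates.

## VI. Conclusion

For large Rayleigh fading networks with comparable antenna numbers and a small fraction of excess users, we determined the optimal max-min SINR within a constant factor at every SNR. When this fraction is also bounded away from zero, stable algorithms can fall far short of the optimum. For fixed generic networks, we found the high-SNR exponent and the exact number of users at which saturation begins. We have not shown that the algorithms of [1] are stable, and it remains open whether any polynomial time algorithm can cross the barrier of Theorem 4.1.

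## Appendix A: Proof of Lemma 3.2

Expand the determinant in the entries of $\mathbf D$, and apply the Cauchy–Binet formula to each principal minor of $\mathbf J^\dagger\mathbf{WJ}$. The nonzero entries of $\mathbf J$ are independent and centered, with unit variance. Hence the expected squared modulus of a minor of $\mathbf J$ counts the bijections between its rows and columns that use only nonzero entries.

Given such a bijection, color a link red if it is matched to a coordinate of its receiver, and blue if it is matched to a coordinate of its transmitter. Color the unused links white. Suppose receiver $k$ has $m-i_k$ red links and transmitter $k$ has $n-i_k'$ blue links. The coloring then arises in $\prod_km!\,n!/(i_k!\,i_k'!)$ ways, and its white set $U$ has size $Kq+\sum_k(i_k+i_k')$. The left side of the lemma equals

$$\sum_{i,i'}\ \prod_k\frac{D_k^{i_k+i_k'}}{i_k!\,i_k'!}\sum_U\mathcal N(U,i,i')\prod_{(k,j)\in U}\frac1{w_{kj}},$$

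where $\mathcal N$ counts the colorings with these data.

To bound $\mathcal N$, color each nonwhite link independently, red with probability $\theta$. Each counted coloring has probability at least $\theta^{Km}(1-\theta)^{Kn}=(KQ)^{-K}$.

Expose the links of receiver 1, transmitter 1, receiver 2, transmitter 2, and so on. Each of the two nodes of user $k$ has $K-k$ new links. If $t$ of them are white, the conditional probability of the prescribed count at that node is at most

$$\frac C{\sqrt{K-k+1-t}}\le\frac{C\,2^t}{\sqrt{K-k+1}}.$$

Multiplying gives $\mathcal N\le(KQ)^KC^K2^{|U|}/K!\le(CQ)^K2^{|U|}$. Finally,

$$\sum_{|U|=u}\prod_U\frac2{w_{kj}}\le s^u\exp\Big(\frac2s\sum_{k\ne j}\frac1{w_{kj}}\Big).$$

Summing over $i,i'$ proves the lemma. ■

## Appendix B: Overlap Inequalities

For $\alpha,\beta\in[0,\infty)^K$, put $a_k=1-e^{-\alpha_k}$, $b_j=1-e^{-\beta_j}$, and

$$f_{kj}=-\ln(1-a_kb_j),\qquad\omega_{kj}=\theta\alpha_k+(1-\theta)\beta_j,\qquad\Delta_{kj}=\omega_{kj}-f_{kj}.$$

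Let $\bar\alpha,\bar\beta,\bar\omega$ denote averages. With $\varphi(t)=\sqrt{1+t^2}-1$, define

$$d_{kj}=\alpha_k-\beta_j-\ln(n/m),\qquad\Phi=\sum_{k,j}\varphi(d_{kj}),$$

where the sum includes $k=j$. The function $\varphi$ is even and convex, and satisfies $|t|\le1+\varphi(t)$ and $\varphi(3t)\le9\varphi(t)$. Directly from the definitions,

$$\sum_{k\ne j}f_{kj}-\sum_k(m\alpha_k+n\beta_k)=Kq\bar\omega-\sum_{k\ne j}\Delta_{kj}.\tag{11}$$

**Lemma B.1:** There are $c_0,c_1>0$, depending only on $\kappa$, such that the following hold.

(a) $\sum_{k\ne j}\Delta_{kj}\ge c_1K^2\min(1,\bar\omega)$.

(b) $\sum_{k\ne j}\Delta_{kj}\ge K(K-1)h+c_0\Phi-2\sum_{k,j}e^{-\max(\alpha_k,\beta_j)}$. Moreover, $\Delta_{kj}\le C+\varphi(d_{kj})$.

(c) $\bar\omega\sum_{k,j}e^{-\max(\alpha_k,\beta_j)}\le3K^2+2\Phi$.

(d) The average of $\alpha$ over a nonempty set $I$ differs from $\bar\alpha$ by at most $2+2\Phi/(K|I|)$, and likewise for $\beta$. Also $|\bar\alpha-\bar\beta|\le C+\Phi/K^2$.

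(e) $\int e^{-\bar\omega-c_0\Phi/2}\,d\alpha\,d\beta\le(C/K)^K$.

*Proof:* With indices modulo $K$, we have $d_{kk}=d_{k,k+1}-d_{k+2,k+1}+d_{k+2,k}$, and the same identity holds for $\alpha_k-\beta_j$. Hence

$$\Phi\le4\sum_{k\ne j}\varphi(d_{kj}),\qquad\sum_{k,j}|\alpha_k-\beta_j|\le2\sum_{k\ne j}|\alpha_k-\beta_j|.\tag{12}$$

For any real $z$, the number $\alpha_k-\bar\alpha$ is the $k$-th row average of the array $(\alpha_k-\beta_j-z)$ minus its overall average. The analogous statement holds for $\bar\beta-\beta_j$ and columns. This gives (d), and also

$$\sum_{k,j}|\omega_{kj}-\bar\omega|\le2\sum_{k,j}|\alpha_k-\beta_j-z|.\tag{13}$$

Part (c) follows from (13) with $z=\ln(n/m)$, since $\omega_{kj}\le\max(\alpha_k,\beta_j)$ and $\bar\omega e^{-\omega_{kj}}\le1+|\omega_{kj}-\bar\omega|$.

Dropping subscripts, for $\alpha\le\beta$ we have

$$\Delta=(1-\theta)(\beta-\alpha)+\ln\big(1+e^{\alpha-\beta}(1-e^{-\alpha})\big),$$

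with a symmetric formula for $\beta\le\alpha$. Treating $|\alpha-\beta|\le1$ and $|\alpha-\beta|>1$ separately gives $\Delta\ge c(|\alpha-\beta|+\min(1,\omega))$. Now sum the inequality $\min(1,\bar\omega)\le\min(1,\omega_{kj})+|\omega_{kj}-\bar\omega|$ over $k\ne j$. Using (12), and (13) with $z=0$, proves (a).

We can also write

$$\Delta=\big[\ln(1+e^{\alpha-\beta})-(1-\theta)(\alpha-\beta)\big]+\ln\Big(1-\frac1{e^\alpha+e^\beta}\Big).$$

The bracket is convex and 1-Lipschitz in $\alpha-\beta$. Its minimum is $h$, attained at $\ln(n/m)$, and its second derivative is at least $c$ within distance one of that point. Thus it lies between $h+c\varphi(d_{kj})$ and $C+\varphi(d_{kj})$. The last term lies in $[-2e^{-\max(\alpha,\beta)},0]$. Together with (12), this proves (b).

Convexity gives $K\sum_{k<K}\varphi((\alpha_k-\alpha_{k+1})/2)\le\Phi$, and likewise for $\beta$. Use the consecutive differences together with $\bar\alpha,\bar\beta\ge0$ as integration variables. The Jacobian is one. Each of the $2K-2$ differences contributes at most $C/\sqrt K$, and the two averages contribute at most $C$. This proves (e). ■

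## Appendix C: Proof of Proposition 3.4

The constants are chosen in the order $B$, $A$, $\varepsilon$. In particular, we take $\varepsilon$ small enough that $\eta\le1$ and $Bq\le K/2$. Put $g_k=g$ on $\mathcal S$ and $g_k=K$ on $\mathcal L$. Then $\sum_kg_k\le(1+B)Kg$.

*Step 1: The direct links.* We construct a probability law $\mu_k$ for $(\mathbf u_k,\mathbf v_k)$, depending only on $\mathbf H_{kk}$, with three properties:

- both marginals are uniform;
- the density relative to two independent uniform vectors is at most $e^{Cg_k}$;
- $G_k\ge cg_k$ with $\mu_k$-probability at least $1-e^{-cK}$.

With high probability, all direct channels satisfy (4) and $\|\mathbf H_{kk}\|_F^2\ge MN/2$. Each then has at least $cK$ singular values $\sigma_i\ge c\sqrt K$. We condition on such direct channels from now on.

In singular vector coordinates, $\mathrm{Re}\,r_{kk}=\sum_iz_i\cos\phi_i$, where $z_i=\sigma_i|u_i||v_i|$ and $\phi_i=\arg v_i-\arg u_i$. For independent uniform beamformers, the $\phi_i$ are independent, uniform, and independent of the moduli. With probability $1-e^{-cK}$, at least $cK$ of the $z_i$ exceed $c/\sqrt K$.

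Given such moduli, form $g'$ disjoint groups of these indices, each of size at least $cK/g'$, where $cg_k\le g'\le g_k$. Each group sum is symmetric, has variance at least $c/g'$, and has fourth moment at most three times its squared variance. By the Paley–Zygmund inequality, it exceeds $c/\sqrt{g'}$ with probability at least $1/24$. The remaining terms have a nonnegative sum with probability at least $1/2$. Hence $G_k\ge cg_k$ has conditional probability at least $e^{-Cg_k}$.

Define $\mu_k$ by drawing the moduli as usual and, when they are as above, conditioning the phases on $G_k\ge cg_k$. This event involves only the phase differences $\phi_i$, so both marginals remain uniform. Let $\mu=\bigotimes_k\mu_k$.

*Step 2: The volume of the solution set.* Fix $\eta'\in(0,1]$. Set $\eta_{kj}=\eta$ on $\mathcal F$ and $\eta_{kj}=\eta'$ on the other cross links. Define

$$Y=\int\mathbf 1\{G_k\ge cg_k\ \forall k\}\prod_{k\ne j}\frac{\mathbf 1\{|r_{kj}|^2\le\eta_{kj}\}}{1-e^{-\eta_{kj}}}\,d\mu.$$

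We will show that $\mathbb P(Y=0)\to0$ uniformly in $\eta'$. The solution sets are compact and nested, so letting $\eta'\downarrow0$ then proves the proposition.

For two independent samples from $\mu$, put $a_k=|\mathbf u_k^\dagger\mathbf u_k'|^2$ and $b_k=|\mathbf v_k^\dagger\mathbf v_k'|^2$, and use the notation of Appendix B. The pairs $(\alpha_k,\beta_k)$ are independent across users. Their marginals are exponential with rates $m$ and $n$. The joint density of $(\alpha,\beta)$ is at most

$$e^{CKg}(mn)^K\exp\Big(-\sum_k(m\alpha_k+n\beta_k)\Big).\tag{14}$$

The two residuals on link $(k,j)$ have squared correlation modulus $a_kb_j$. Let $\psi_{kj}(a_kb_j)$ be the expected product of their normalized indicators. Then

$$\mathbb EY^2\le\mathbb E\Psi,\qquad\Psi=\prod_{k\ne j}\psi_{kj}(a_kb_j).$$

Given one residual, the other is Gaussian, and a disc has the largest probability when it is centered at the mean. Therefore

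$$\psi_{kj}(z)\le\frac{1-e^{-\eta_{kj}/(1-z)}}{1-e^{-\eta_{kj}}}\le\min\Big\{\frac1{1-z},\frac2{\eta_{kj}}\Big\}.\tag{15}$$

For standard complex Gaussians with squared correlation modulus $z$, the Hille–Hardy formula [21] states that the Laguerre polynomials satisfy $\mathbb E[L_i(|r|^2)L_{i'}(|r'|^2)]=z^i\mathbf 1\{i=i'\}$. Hence $\psi_{kj}$ is a power series with nonnegative coefficients. Computing the first two and using $\psi_{kj}(1/2)\le2$ gives

$$0\le\psi_{kj}(z)-1-t_{kj}^2z\le8z^2\quad(z\le\tfrac12),\qquad t_{kj}=\frac{\eta_{kj}}{e^{\eta_{kj}}-1}\le1.\tag{16}$$

*Step 3: The second moment.* Let $V=\sum_{k\ne j}t_{kj}^2/(MN)$, which is bounded. We prove

$$\mathbb E\Psi\le e^V+o(1)\tag{17}$$

by considering three ranges of $\bar\omega$. Put $S_\alpha=\sum\alpha_k$ and $S_\beta=\sum\beta_k$. Choose a constant $\varepsilon_0\le1$ so that $\bar\omega\le\varepsilon_0$ implies $S_\alpha\le m/16$ and $S_\beta\le n/16$.

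*Small overlaps: $\bar\omega\le\varepsilon_0$.* Since $1-ab\ge(1-a)^b$, we have $f_{kj}\le\alpha_k\beta_j$. By (15), $\Psi^2\le e^{2S_\alpha^2}+e^{2S_\beta^2}$. Splitting at $S_\alpha=2K/m$ and using $\mathbb Ee^{mS_\alpha/2}=2^K$ gives

$$\mathbb E\big[e^{2S_\alpha^2};\,S_\alpha\le m/16\big]\le e^{8K^2/m^2}+2^Ke^{-3K/4}\le C.$$

The same holds for $S_\beta$, so $\Psi$ is uniformly integrable on this range.

With high probability, all $a_k,b_k$ are $O(K^{-1}\ln K)$. Then (16) gives $\ln\Psi=\sum_{k\ne j}t_{kj}^2a_kb_j+o(1)$. This sum has mean $V$. Its variance is $O(1/K)$, since only $O(K^3)$ pairs of terms share a user and each covariance is $O(K^{-4})$. The range therefore contributes at most $e^V+o(1)$.

*Intermediate overlaps: $\varepsilon_0<\bar\omega\le c_1/(2\delta)$.* For $\delta\le c_1/2$, Lemma B.1(a) shows that (11) is at most $-c_1\varepsilon_0K^2/2$. The range has Lebesgue measure $e^{O(K\ln K)}$. By (14) and (15), it contributes at most

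$$\exp\big(CKg+O(K\ln K)-c_1\varepsilon_0K^2/2\big),$$

which tends to zero when $\varepsilon$ is small.

*Large overlaps: $\bar\omega>c_1/(2\delta)$.* Put $\Lambda=\ln(2/\eta)$ and $\nu=(Kq+1)/|\mathcal F|$. Then $\nu\le4/B\le1$. Interpolating between the two bounds in (15) on $\mathcal F$ gives

$$\ln\Psi\le\sum_{k\ne j}f_{kj}-\nu\sum_{\mathcal F}(f_{kj}-\Lambda).$$

By Lemma B.1(d), the average of $\omega_{kj}$ over $\mathcal F$ is at least $\bar\omega-2-2\Phi/(BKq)$. With the upper bound in part (b), this yields

$$\sum_{\mathcal F}f_{kj}\ge|\mathcal F|(\bar\omega-C)-3\Phi.$$

Parts (b) and (c) give

$$\sum_{k\ne j}\Delta_{kj}\ge K(K-1)h+(c_0-C\delta)\Phi-CKq.$$

Choose $B\ge\max(4,48/c_0)$, and take $\varepsilon$ small enough that $C\delta\le c_0/4$. Using (11), we obtain

$$\ln\Psi-\sum_k(m\alpha_k+n\beta_k)\le-K(K-1)h+(Kq+1)\Lambda+CKq-\bar\omega-\frac{c_0}2\Phi.$$

Now use (14), Lemma B.1(e), $mn\le K^2$, and $e^{-(K-1)h}\le1/(KQ)$. The contribution is at most

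$$e^{CKg}Q^{-K}\eta^{-Kq-1}=e^{(C-A)Kg}/\eta\le2^Ke^{(C-A)Kg}.$$

Here $C$ does not depend on $A$, so the bound tends to zero for large $A$. This proves (17).

*Step 4: Positivity with high probability.* Put $s_{kj}=t_{kj}/(MN)$. Let $Y'$ be the likelihood ratio, relative to the true law, of the model in which each cross channel $\mathbf H_{kj}$ has independent $\mathcal{CN}(0,1-s_{kj})$ entries. Gaussian integration gives

$$\mathbb EY'^2=\prod_{k\ne j}(1-s_{kj}^2)^{-MN}=e^V+o(1),\qquad\mathbb E\frac1{Y'}=\prod_{k\ne j}\Big(\frac{(1-s_{kj})^2}{1-2s_{kj}}\Big)^{MN}\le C.$$

By the third property in Step 1,

$$\mathbb E[YY']=(1-o(1))\prod_{k\ne j}\frac{1-e^{-\eta_{kj}/(1-s_{kj})}}{1-e^{-\eta_{kj}}}=e^V+o(1),$$

because each factor is $1+s_{kj}t_{kj}+O(s_{kj}^2)$, uniformly in $\eta_{kj}\le1$. Together with (17), this gives $\mathbb E(Y-Y')^2\to0$. For every $z>0$,

$$\mathbb P(Y=0)\le\mathbb P(Y'\le z)+z^{-2}\,\mathbb E(Y-Y')^2\le Cz+o(1).$$

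Letting $z\downarrow0$ finishes the proof. ■

## Appendix D: Proof of Lemma 4.2

Put $\lambda=\delta^2K$. We first show that, with probability at least $1-e^{-K^2}$, we have $\|\mathbf H\|_F\le K^2$ and, for all $x$,

$$\det(\mathbf J^\dagger\mathbf J+\lambda\mathbf I)\le(m!\,n!)^Ke^{K^2h+CKq}\delta^{-Kq}.\tag{18}$$

The norm bound fails with probability at most $e^{-cK^4}$. For fixed $x$, Lemma 3.2 with $\mathbf W=\mathbf I$ and $s=1/\delta$ gives (18) for the expected determinant.

As a function of $\mathbf J$, the log determinant is $\sqrt{d/\lambda}$-Lipschitz in Frobenius norm. By Gaussian concentration, it exceeds its mean by $Kq$ with probability at most $e^{-\delta^4K^3}$.

Take a net of $\mathcal X$ with accuracy $K^{-3}$ in every beamformer. It has $e^{O(K^2\ln K)}$ points. For suitably chosen bases, passing to the nearest net point changes $\mathbf J$ by $O(1/K)$ in Frobenius norm, and so changes the log determinant by $o(1)$. Jensen's inequality and a union bound prove (18).

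Fix such a channel and a good point $x$. Write the vector of cross-link numerators in (5) as $\mathbf r+\mathbf{Jz}+\mathbf e(\mathbf z)$, where $\mathbf e$ is the quadratic part. In these coordinates, the uniform probability measure has density at least $(m!\,n!)^K\pi^{-d}e^{-K\|\mathbf z\|^2}$. The squared distance from $x$ is at most $\|\mathbf z\|^2/K$.

Let $\mathbf z\sim\mathcal{CN}(\mathbf 0,\eta(\mathbf J^\dagger\mathbf J+\lambda\mathbf I)^{-1})$. Its covariance is at most $(\eta/\lambda)\mathbf I$, so

$$\mathbb E\|\mathbf z\|^2\le\delta^3K,\qquad\mathbb E\|\mathbf e(\mathbf z)\|^2\le(\eta/\lambda)^2\|\mathbf H\|_F^2\le\eta Kq.$$

With probability at least $1/2$, both squared norms are at most four times these bounds. This event is invariant under $\mathbf z\mapsto-\mathbf z$, whereas $\mathrm{Re}[(\mathbf{Jz})^\dagger(\mathbf r+\mathbf e(\mathbf z))]$ changes sign. Hence, with probability at least $1/4$,

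$$\|\mathbf z\|^2\le4\delta^3K\le\delta K,\qquad\|\mathbf r+\mathbf{Jz}+\mathbf e(\mathbf z)\|^2\le\|\mathbf{Jz}\|^2+9\eta Kq.$$

Restrict the integral in the lemma to this set, and compare the integrand with the Gaussian density of $\mathbf z$. The denominators in (5) are at least one, so

$$\int_{\mathrm{dist}(x,x')\le\sqrt\delta}\ell_{\mathbf H}(x')\,dx'\ge\frac{(m!\,n!)^K\eta^{-Kq}e^{-10Kq}}{4\det(\mathbf J^\dagger\mathbf J+\lambda\mathbf I)}.$$

Substituting (18) and $\eta=\delta^5$ proves the lemma. ■
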